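# A BREGMAN EXTRAGRADIENT METHOD FOR MULTILEVEL EQUILIBRIUM PROBLEMS AND THE EXACT NUMBER OF LIMITS THEY REQUIRE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchies of finitely many equilibrium problems in a reflexive Banach space, each posed on the solution set of the preceding one. We assume that a solution exists, and that each bifunction is convex in its second variable, satisfies a norm continuity condition, and satisfies a pseudomonotonicity-type condition on its own feasible set. If an error bound is supplied for every level except the first, our algorithm converges strongly to the Bregman projection of the starting point onto the final solution set. Solutions need not be unique at any level. More generally, if $h$ levels, including the first, come without an error bound, the algorithm reaches this point after $h$ successive strong limits. For $h\ge2$, no deterministic method based on operator evaluations solves all such problems with $h-1$ limits, even weak ones, and even for affine monotone variational inequalities in a Hilbert space. The case of two levels extends a theorem of Lotfikar, Zamani Eskandani and Kim.

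**2020 Mathematics Subject Classification:** 47J25, 65K15, 90C33, 65Y20.

**Keywords:** Bilevel and multilevel equilibrium problems, Bregman distance, extragradient method, error bound, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $X$ with dual $X^*$. For $K\subseteq C$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, put
$$Sol(K,f)=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\}.$$
Given bifunctions $f_1,\dots,f_m$, define
$$S_0=C,\qquad S_j=Sol(S_{j-1},f_j),\quad j=1,\dots,m. \tag{1.1}$$
The *multilevel equilibrium problem* asks for a point of $S_m$. For $m=2$, $f_1=g$ and $f_2=f$, it is the bilevel equilibrium problem studied by Chadli et al. [8] and Moudafi [20].

Extending a method of Anh and Le Thi [1], Lotfikar, Zamani Eskandani and Kim [18] considered the scheme
$$\begin{cases}
y_k=\arg\min\{\lambda_k g(x_k,y)+D_H(y,x_k):y\in C\},\\
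z_k=\arg\min\{\lambda_k g(y_k,z)+D_H(z,x_k):z\in T_k\},\\
x_{k+1}=\arg\min\{\beta_k f(z_k,t)+D_H(t,z_k):t\in C\},
\end{cases}\tag{1.2}$$
where $D_H$ is a Bregman distance and $T_k$ is a half-space containing $C$. Their Theorem 3.7 asserts strong convergence to the unique solution. It requires both bifunctions to be weakly continuous, and $g$ to be monotone and of Bregman Lipschitz type. It also requires $f$ to be Bregman $\eta$-strongly monotone on all of $C$, with $\eta$ entering the parameter rules, and to satisfy two further conditions $(f_2)$ and $(f_3)$.

Strong monotonicity on $C$ is the usual source of strong convergence for two levels; see also [2]. Bifunctions of class $(S_+)$ are treated in [3]. For a merely monotone upper level, the recent papers [5, 6, 12] obtain rates and, under geometric conditions on the lower level, weak convergence of the iterates or their averages. Stationarity estimates for nonconvex upper objectives in $\mathbb R^n$ are given in [19], and lower bounds for a finite number of first-order steps in [25]. For more levels, Cabot [7] studied hierarchical minimization in finite dimensions, and Iiduka [13] treated three levels under hypotheses on the generated sequence. Successive limits in two parameters appear in [21].

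In this paper we treat every depth $m$, under assumptions (A1)–(A3) of Section 2. Call a level $j\ge2$ *regular* if an error bound for $S_j$ within $S_{j-1}$ is supplied (Definition 2.5). Call the other levels, including the first, *free*, and let $h$ be their number. We prove the following.

1. If $h=1$, Algorithm B below converges strongly, for every $m$ and in every reflexive space (Theorem 3.4). No Lipschitz-type condition, weak continuity, strong monotonicity or uniqueness is needed.
2. For general $h$, the algorithm reaches a solution through $h$ successive strong limits (Theorem 3.4).
3. For $h\ge2$ and any positions of the other free levels, no deterministic method based on operator evaluations succeeds on all such problems with $h-1$ limits (Theorem 5.1).

Thus regular levels cost no additional limit, and each free level costs exactly one. To our knowledge, neither the convergence theorem for arbitrary depth nor this classification has been published before.

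Several ingredients come from earlier work. Cutting at a point of the extragradient segment goes back to Iusem and Svaiter [14]. Accumulating cuts is the idea of the shrinking projection method [24], used for equilibrium problems in [11]. Our error bounds are moduli of regularity in the spirit of [16], and Step 2 of the algorithm is a continuous variant of Lepskii's selection principle [17]. Counting successive limits, and bounding their number below by descriptive set theory, come from the theory of the solvability complexity index [4, 9]. The adaptive choice of a basis in Section 5 is Nemirovsky's technique [22].

Section 2 collects the tools and assumptions. Section 3 presents the algorithm and proves its convergence. Section 4 gives applications, including the setting of [18], and Section 5 proves the lower bound.

## 2. Preliminaries

We fix a function $H:X\to\mathbb R$ and write
$$D(x,y)=H(x)-H(y)-\langle x-y,\nabla H(y)\rangle .$$
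The following is assumed throughout.

**(H)** $H$ is convex, Fréchet differentiable and bounded on bounded sets, and $H(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Moreover, $H$ is totally convex: $D(x_k,x)\to0$ implies $x_k\to x$.

Then $H$ is strictly convex and Lipschitz on bounded sets, and $\nabla H$ is norm-to-norm continuous [23, Section 2]. We often use the three point identity
$$D(x,z)=D(x,y)+D(y,z)+\langle x-y,\nabla H(y)-\nabla H(z)\rangle. \tag{2.1}$$

Condition (H) does not restrict $X$. Every reflexive space has an equivalent norm $|\cdot|$ which, together with its dual norm, is locally uniformly convex [10, Chapter VII]. The function $H=\frac12|\cdot|^2$ is then Fréchet differentiable. If $D(x_k,x)\to0$, then $|x_k|\to|x|$ and $|x_k+x|\to2|x|$, so $x_k\to x$.

**Lemma 2.1.** *Let $y_k\to y$. If $\{D(x_k,y_k)\}$ is bounded, then $\{x_k\}$ is bounded. If $D(x_k,y_k)\to0$, then $x_k\to y$.*

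*Proof.* There is $c$ with $D(x,y_k)\ge H(x)-c(1+\|x\|)$ for all $x$ and $k$. This gives the first claim. For the second, (2.1) yields $D(x_k,y)\to0$. □

Let $\mathcal U$ be the set of convex functions $q:C\to\mathbb R$ that are uniformly continuous on bounded subsets of $C$. Convergence in $\mathcal U$ means uniform convergence on bounded subsets. Addition and the positive part $q\mapsto[q]_+$ are continuous operations on $\mathcal U$.

A *datum* is a pair $d=(q,a)\in\mathcal D:=\mathcal U\times X$. We put $J_d=q+D(\cdot,a)$. The map $d\mapsto J_d$ is continuous from $\mathcal D$ to $\mathcal U$. For a nonempty closed convex set $K\subseteq C$, let
$$P_K(d)=\arg\min\{J_d(y):y\in K\}.$$
In particular, $P_K(0,a)$ is the Bregman projection of $a$ onto $K$.

**Lemma 2.2.** *The map $P_K:\mathcal D\to K$ is well defined and continuous. For $p=P_K(q,a)$ and $y\in K$,*
$$q(y)-q(p)\ge\langle y-p,\nabla H(a)-\nabla H(p)\rangle, \tag{2.2}$$
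$$J_d(y)\ge J_d(p)+D(y,p). \tag{2.3}$$

*Proof.* The function $q$ has a continuous affine minorant. Hence $J_d$ is coercive, and being weakly lower semicontinuous and strictly convex, it has a unique minimizer $p$ on $K$. Divide the inequality $J_d(p+t(y-p))-J_d(p)\ge0$ by $t$, use the convexity of $q$ and let $t\downarrow0$. This gives (2.2), and (2.3) follows by (2.1).

Let $d_k\to d$, and suppose that $\|P_K(d_k)-p\|\ge\varepsilon>0$ along a subsequence. Let $w_k$ be the point of the segment $[p,P_K(d_k)]$ at distance $\varepsilon$ from $p$. By convexity, $J_{d_k}(w_k)\le J_{d_k}(p)$. Therefore
$$D(w_k,p)\le J_d(w_k)-J_d(p)\le2\sup\{|J_{d_k}(y)-J_d(y)|:y\in C,\ \|y-p\|\le\varepsilon\}\to0,$$
which contradicts (H). □

For $d\in\mathcal D$, $v\in C$, $\delta\in[0,1]$ and $\kappa>0$, define
$$\Theta(d,v,\delta)=\sup\{J_d(y)-J_d(v):y\in C,\ \|y-v\|\le\delta\},$$
$$\Lambda(v,\kappa)=\sup\{\|y-v\|:y\in X,\ D(y,v)\le\kappa\}.$$

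**Lemma 2.3.** *The functions $\Theta$ and $\Lambda$ are finite and continuous, and $\Theta(d,v,0)=0$. If $v_k\to v$ and $\kappa_k\to0$, then $\Lambda(v_k,\kappa_k)\to0$.*

*Proof.* Let $y,v,v'\in C$ and $\|y-v\|\le\delta$. The segment $[y,v']$ contains a point $y'$ with $\|y'-v'\|\le\delta'$ and $\|y-y'\|\le\|v-v'\|+|\delta-\delta'|$. The claims on $\Theta$ follow, because $J_d$ is uniformly continuous on bounded sets and depends continuously on $d$.

Lemma 2.1 gives the finiteness of $\Lambda$ and the last claim. By convexity, $\Lambda(v,c\kappa)\le c\Lambda(v,\kappa)$ for $c\ge1$. Let $(v_k,\kappa_k)\to(v,\kappa)$ with $\kappa>0$. The sets $\{D(\cdot,v_k)\le\kappa_k\}$ and $\{D(\cdot,v)\le\kappa\}$ lie in one bounded set, on which $|D(\cdot,v_k)-D(\cdot,v)|\le\varepsilon_k\to0$. Hence
$$\Lambda(v_k,\kappa_k)\le\|v_k-v\|+\max\Big\{1,\frac{\kappa_k+\varepsilon_k}{\kappa}\Big\}\Lambda(v,\kappa).$$
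The same inequality holds with $(v_k,\kappa_k)$ and $(v,\kappa)$ interchanged. So $\Lambda$ is continuous. □

We call a bifunction $f$ *admissible* if $f(x,x)=0$ and $f(x,\cdot)\in\mathcal U$ for all $x\in C$, and $x\mapsto f(x,\cdot)$ is continuous from $(C,\|\cdot\|)$ to $\mathcal U$. Such an $f$ is jointly norm continuous. There are two basic examples.

- The bifunction $f(x,y)=\langle y-x,Fx\rangle$ is admissible whenever $F:C\to X^*$ is norm continuous.
- Let $f$ vanish on the diagonal, be convex in $y$, and be sequentially weakly continuous on $C\times C$. If $x_k\to x$, $\{y_k\}$ is bounded and $y_k-y_k'\to0$, then $f(x_k,y_k)-f(x,y_k')\to0$, as one sees by passing to weakly convergent subsequences. So $f$ is admissible.

**Lemma 2.4.** *Let $f$ be admissible, let $K\subseteq C$ be closed and convex, and let $v\in K$ and $u=P_K(f(v,\cdot),v)$.*

*(i) If $f(v+t(u-v),v)\le0$ for all $t\in\{2^{-i}:i\ge1\}$, then $u=v$ and $v\in Sol(K,f)$.*

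*(ii) If $y\in K$ and $\|y-v\|\le1$, then $-f(v,y)\le|f(v,u)|+\|\nabla H(u)-\nabla H(v)\|$.*

*Proof.* (i) For $z=v+t(u-v)$ we have $0=f(z,z)\le(1-t)f(z,v)+tf(z,u)$, so $f(z,u)\ge0$. Letting $t\to0$ gives $f(v,u)\ge0$. By the definition of $u$, we also have $f(v,u)+D(u,v)\le0$. Hence $u=v$, and (2.2) shows that $v\in Sol(K,f)$.

(ii) By (2.2) and the monotonicity of $\nabla H$,
$$-f(v,y)\le-f(v,u)+\langle y-u,\nabla H(u)-\nabla H(v)\rangle\le-f(v,u)+\langle y-v,\nabla H(u)-\nabla H(v)\rangle .\qquad\square$$

**Assumptions on $f_1,\dots,f_m$:**

**(A1)** Each $f_j$ is admissible.

**(A2)** $f_j(y,p)\le0$ for all $y\in S_{j-1}$ and $p\in S_j$.

**(A3)** $S_m\ne\emptyset$.

Condition (A2) holds if $f_j$ is pseudomonotone on $S_{j-1}$. By (A2), Lemma 2.4(i) and induction,
$$S_j=\{p\in S_{j-1}:f_j(y,p)\le0\ \ \forall y\in S_{j-1}\},$$
and this set is nonempty, closed and convex.

**Definition 2.5.** For $v\in S_{j-1}$, let
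$$\Gamma_j(v)=\sup\{-f_j(v,y):y\in S_{j-1},\ \|y-v\|\le1\}.$$
A *modulus* for level $j$ is a continuous function $\omega_j:[0,\infty)^2\to[0,1]$, nondecreasing in its second variable, such that $\omega_j(R,0)=0$ for all $R$ and
$$\min\{1,\operatorname{dist}(v,S_j)\}\le\omega_j(\|v\|,\Gamma_j(v)),\qquad\forall v\in S_{j-1}. \tag{2.4}$$
A level $j\ge2$ is *regular* if a modulus for it is supplied to the algorithm. The remaining levels are *free*, and we list them as $1=j_1<\dots<j_h$. We put $j_{h+1}=m+1$.

## 3. Main results

In this section (A1)–(A3) hold. A *solver* is any map $A:\mathcal D\to C$. The algorithm starts from the solver $P_C$ and converts an approximate solver for $S_{j-1}$ into one for $S_j$.

**Algorithm B.**

**Initialization.** Choose $x_0\in X$ and a sequence $\{t_n\}\subset\{2^{-i}:i\ge1\}$ that takes each of these values infinitely often.

**Step 1 (passing one level).** Given a level $j$, a solver $A$, an integer $k\ge1$ and a datum $d=(q,a)$, put $q_1=q$. For $n=1,\dots,k$, compute
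$$\begin{cases}
v_n=A(q_n,a),\\
u_n=A(f_j(v_n,\cdot),v_n),\\
z_n=v_n+t_n(u_n-v_n),\\
q_{n+1}=q_n+[f_j(z_n,\cdot)]_+ .
\end{cases}\tag{3.1}$$
Define the solver $V_k^j[A]$ by $V^j_k[A](d)=v_k$.

**Step 2 (correction at a regular level).** If $j$ is regular, compute also
$$\begin{cases}
\delta_n=\omega_j\big(\|v_n\|,\ |f_j(v_n,u_n)|+\|\nabla H(u_n)-\nabla H(v_n)\|\big),\\
\kappa_n=\Theta(d,v_n,\delta_n)+1/n,\\
\rho_n=\big(\Lambda(v_n,\kappa_n)+1/n\big)/(1-\delta_n)\in(0,\infty].
\end{cases}\tag{3.2}$$
Let $Q_n$ be the radial retraction onto the ball with centre $v_n$ and radius $2\rho_n$:
$$Q_n(y)=v_n+\frac{y-v_n}{\max\{1,\|y-v_n\|/(2\rho_n)\}} .$$
It maps $C$ into $C$. Define the solver $W^j_k[A]$ by $W_k^j[A](d)=Q_1Q_2\cdots Q_k(v_k)$.

**Step 3 (recursion).** Given positive integers $k_1,\dots,k_h$, put $A^0=P_C$ and, for $j=1,\dots,m$,
$$A^j=\begin{cases}V^j_{k_i}[A^{j-1}],&j=j_i,\\ W^j_{k_i}[A^{j-1}],&j_i<j<j_{i+1}.\end{cases}$$
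Output $x_{k_1,\dots,k_h}=A^m(0,x_0)$.

Each output uses at most $(2\max_ik_i)^m$ strictly convex programs over $C$. The sets $S_1,\dots,S_m$ are never used. For $h=1$, the outputs form an ordinary sequence $\{x_k\}$.

We write $A_k\overset{c}{\to}A$ if $A_k(d_k)\to A(d)$ whenever $d_k\to d$ in $\mathcal D$. Three lemmas prepare the main theorem.

**Lemma 3.1.** *Let $A_k\overset{c}{\to}A$ and $d_k\to d$, and fix $j$ and $n$. The quantities with index $n$ in (3.1) and (3.2) computed from $(A_k,d_k)$ converge to those computed from $(A,d)$. In particular, $V_n^j[A_k]\overset{c}{\to}V_n^j[A]$ and, for regular $j$, $W_n^j[A_k]\overset{c}{\to}W_n^j[A]$.*

*Proof.* For (3.1), use induction on $n$, condition (A1), and the continuity of sums and positive parts in $\mathcal U$. For (3.2), use Lemma 2.3 and the continuity of $\omega_j$ and $\nabla H$; the convergence of $\rho_n$ is in $(0,\infty]$. Finally, $Q_n(y)$ is jointly continuous in $(y,v_n,\rho_n)\in C\times C\times(0,\infty]$. □

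The next lemma describes Steps 1 and 2 when the solver for the preceding level is exact.

**Lemma 3.2.** *Fix $j$ and $d\in\mathcal D$. Put $P=P_{S_{j-1}}$ and $p=P_{S_j}(d)$, and run (3.1) for all $n\ge1$ with $A=P$. Then:*

*(i) $v_n\to p$ and $u_n\to p$;*

*(ii) $V^j_k[P]\overset{c}{\to}P_{S_j}$ as $k\to\infty$;*

*(iii) if $j$ is regular, then $\|v_n-p\|<\rho_n$ for all $n$, and $\rho_n\to0$.*

*Proof.* Write $J=J_d$, $J_n=q_n+D(\cdot,a)$ and $\ell_n=J_n(v_n)=\min_{S_{j-1}}J_n$. The functions $J_n$ increase with $n$, and $J_1=J$. Since $z_n\in S_{j-1}$, condition (A2) gives $J_n=J$ on $S_j$. Consequently $\ell_n$ increases to a limit $\ell$, and
$$J(v_n)\le\ell_n\le\ell\le J(y),\qquad\forall y\in S_j. \tag{3.3}$$
By (2.3), for $n\ge l$,
$$D(v_n,v_l)\le J_l(v_n)-\ell_l\le\ell_n-\ell_l . \tag{3.4}$$

(i) By (3.4) and Lemma 2.1, $\{v_n\}$ is bounded. Every weak cluster point $v$ lies in $S_{j-1}$. Since $J_l(v_n)\le\ell$ for $n\ge l$, weak lower semicontinuity gives
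$$J_l(v)\le\ell,\qquad\forall l\ge1. \tag{3.5}$$
Suppose that $v\ne v'$ are two weak cluster points, and put $c=\frac12H(v)+\frac12H(v')-H(\frac{v+v'}2)>0$. As $J_l-H$ is convex, we get $\ell_l\le J_l(\frac{v+v'}2)\le\ell-c$ for all $l$, which is impossible. Hence $v_n\rightharpoonup v$.

By (2.1) and (3.4),
$$D(v_n,v)\le\ell-\ell_l-\langle v_n-v,\nabla H(v)-\nabla H(v_l)\rangle,\qquad n\ge l.$$
Letting $n\to\infty$ and then $l\to\infty$ gives $D(v_n,v)\to0$, so $v_n\to v$. By Lemma 2.2, $u_n\to u:=P(f_j(v,\cdot),v)$.

Inequality (3.5) implies $\sum_n[f_j(z_n,v)]_+<\infty$. Fix $t=2^{-i}$. Along the indices with $t_n=t$ we have $z_n\to v+t(u-v)$, and therefore $f_j(v+t(u-v),v)\le0$. Lemma 2.4(i) gives $u=v\in S_j$. Finally, $J(v)\le\ell\le J(p)$ by (3.5) and (3.3), so $v=p$.

(ii) Let $d_k\to d$, and put $y_{l,k}=V_l^j[P](d_k)$. Since $P$ is continuous, Lemma 3.1 gives $y_{l,k}\to v_l$ for each fixed $l$. Apply (3.3) and (3.4) to the datum $d_k$, using $p\in S_j$. For $l\le k$ this gives
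$$D(y_{k,k},y_{l,k})\le J_{d_k}(p)-J_{d_k}(y_{l,k}).$$
Put $e_{l,k}=D(y_{k,k},y_{l,k})+\|y_{l,k}-p\|$. Then
$$\limsup_{k\to\infty}e_{l,k}\le J(p)-J(v_l)+\|v_l-p\|,$$
and the right side tends to $0$ as $l\to\infty$, by (i). Hence $\min_{l\le k}e_{l,k}\to0$. Lemma 2.1, applied with the minimizing indices, gives $y_{k,k}\to p$.

(iii) If $\delta_n=1$, then $\rho_n=\infty$. Let $\delta_n<1$. Lemma 2.4(ii) and (2.4) give $\operatorname{dist}(v_n,S_j)\le\delta_n$. By reflexivity, some $y\in S_j$ satisfies $\|y-v_n\|\le\delta_n$. Using (2.3) and (3.3), we obtain
$$D(p,v_n)\le J_n(p)-\ell_n\le J(p)-J(v_n)\le J(y)-J(v_n)\le\Theta(d,v_n,\delta_n)<\kappa_n .$$
Thus $\|p-v_n\|\le\Lambda(v_n,\kappa_n)<\rho_n$. By (i), $\delta_n\to\omega_j(\|p\|,0)=0$. Lemma 2.3 now gives $\kappa_n\to0$ and $\rho_n\to0$. □

At a regular level, the limit in Lemma 3.2 can be merged with the limit that produces the preceding solver. No rate for the latter is needed.

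**Lemma 3.3.** *If $j$ is regular and $A_k\overset{c}{\to}P_{S_{j-1}}$, then $W_k^j[A_k]\overset{c}{\to}P_{S_j}$.*

*Proof.* Let $d_k\to d$ and $p=P_{S_j}(d)$. Let $v_n^k,\rho_n^k,Q_n^k$ be computed from $(A_k,d_k)$, and let $v_n,\rho_n$ be computed from $(P_{S_{j-1}},d)$. Fix $N$ with $\rho_N<\infty$. By Lemmas 3.1 and 3.2(iii), all large $k$ satisfy
$$\|v_n^k-p\|<\rho_n^k,\qquad n=1,\dots,N. \tag{3.6}$$
For such $k$ and $n$, we claim that
$$\|Q_n^k(y)-p\|\le\|y-p\|,\qquad\forall y\in C. \tag{3.7}$$
If $\|y-p\|\le\rho_n^k$, then $\|y-v_n^k\|\le2\rho_n^k$, so $Q_n^k(y)=y$. Otherwise $\|v_n^k-p\|<\|y-p\|$, and (3.7) holds because $Q_n^k(y)$ lies on the segment $[v_n^k,y]$.

Now let $k\ge N$ be large, and put $w=Q_N^k\cdots Q_k^k(v_k^k)$. Whatever the retractions with index above $N$ do, $\|w-v_N^k\|\le2\rho_N^k$. So $\|w-p\|\le3\rho_N^k$ by (3.6). By (3.7), the remaining retractions $Q^k_{N-1},\dots,Q^k_1$ do not increase the distance to $p$. Therefore
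$$\limsup_{k\to\infty}\|W_k^j[A_k](d_k)-p\|\le3\rho_N .$$
Since $\rho_N\to0$ as $N\to\infty$, the lemma follows. □

**Theorem 3.4.** *Let $X$ be reflexive, and assume (H) and (A1)–(A3). Suppose that moduli are supplied for all levels other than $1=j_1<\dots<j_h$. Let $x^*$ be the Bregman projection of $x_0$ onto $S_m$. Then the outputs of Algorithm B satisfy*
$$\lim_{k_h\to\infty}\cdots\lim_{k_1\to\infty}x_{k_1,\dots,k_h}=x^*,$$
*and all these limits exist in norm. In particular, if moduli are supplied for the levels $2,\dots,m$, then $\{x_k\}$ converges strongly to $x^*$.*

*Proof.* Put $K_i=S_{j_{i+1}-1}$ for $0\le i\le h$, so that $K_0=C$ and $K_h=S_m$. For a solver $A$, let $T_k^i[A]$ be the result of applying first $V_k^{j_i}$ and then $W_k^j$ for $j=j_i+1,\dots,j_{i+1}-1$. Thus
$$x_{k_1,\dots,k_h}=T^h_{k_h}\cdots T^1_{k_1}[P_{K_0}](0,x_0).$$
Lemma 3.2(ii), followed by repeated use of Lemma 3.3, gives
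$$T_k^i[P_{K_{i-1}}]\overset{c}{\to}P_{K_i}\quad\text{as }k\to\infty .$$
By Lemma 3.1, each operation $T^s_{k_s}$ with fixed $k_s$ preserves the convergence $\overset{c}{\to}$. Hence, for fixed $k_{i+1},\dots,k_h$,
$$\lim_{k_i\to\infty}T^h_{k_h}\cdots T^i_{k_i}[P_{K_{i-1}}](0,x_0)=T^h_{k_h}\cdots T^{i+1}_{k_{i+1}}[P_{K_i}](0,x_0).$$
Using this for $i=1,\dots,h$, we arrive at $P_{S_m}(0,x_0)=x^*$. □

**Remark 3.5.** The quantities in (3.2) can be made explicit for variational inequalities in a Hilbert space with $H=\frac12\|\cdot\|^2$. There $\Lambda(v,\kappa)=\sqrt{2\kappa}$. Each $q$ that occurs is a finite sum of affine functions and their positive parts. Carry the sum $L$ of the norms of their slopes as a third component of the datum. Then $\Theta$ may be replaced by $(L+\|v-a\|+\delta/2)\delta$, because the proofs use only that $\Theta$ is a continuous upper bound vanishing at $\delta=0$.

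## 4. Applications

We first give two sources of moduli. A convex Gâteaux differentiable function $\tilde H:X\to\mathbb R$, with Bregman distance $\tilde D$, is *totally convex on bounded sets* if
$$\nu(R,s):=\inf\{\tilde D(y,v):\|v\|\le R,\ \|y-v\|=s\}>0\quad\text{for all }R\ge0,\ s>0 .$$
It need not be the function $H$ used in the algorithm.

**Lemma 4.1.** *Let $\eta>0$, let $f_j$ be admissible and let $S_{j-1}$ be convex.*

*(i) Let $\theta\ge1$. If for each $v\in S_{j-1}$ there is $p\in S_j$ with $f_j(v,p)\le-\eta\|v-p\|^\theta$, then $\omega_j(R,t)=\min\{1,(t/\eta)^{1/\theta}\}$ is a modulus.*

*(ii) Let $\tilde H$ be totally convex on bounded sets. If for each $v\in S_{j-1}$ there is $p\in S_j$ with $f_j(v,p)\le-\eta\tilde D(p,v)$, then level $j$ has a modulus determined by $\eta$ and $\tilde H$.*

*Proof.* We may assume $p\ne v$. Put $s=\min\{1,\|p-v\|\}$, $\tau=s/\|p-v\|$ and $y=v+\tau(p-v)$. Then $\min\{1,\operatorname{dist}(v,S_j)\}\le s$, and convexity gives
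$$\Gamma_j(v)\ge-f_j(v,y)\ge-\tau f_j(v,p).$$
In case (i) this yields $\Gamma_j(v)\ge\eta s^\theta$, as required.

In case (ii) it yields $\Gamma_j(v)\ge\eta\tau\tilde D(p,v)\ge\eta\tilde D(y,v)\ge\eta\nu(\|v\|,s)$. The function $\nu$ is nonincreasing in $R$ and nondecreasing in $s$. So
$$\phi(R,s)=\eta\int_R^{R+1}\!\!\int_0^s\min\{1,\nu(R',s')\}\,ds'\,dR',\qquad 0\le s\le1,$$
is continuous, strictly increasing in $s$, zero at $s=0$, and at most $\eta\nu(R,s)$. Take $\omega_j(R,t)=\max\{s\in[0,1]:\phi(R,s)\le t\}$. □

**Corollary 4.2.** *Let $g$ and $f$ be admissible, and let $g$ be pseudomonotone on $C$. Suppose that the bilevel problem has a solution $x^*$ and that*
$$f(x,y)+f(y,x)\le-\eta\big(\tilde D(x,y)+\tilde D(y,x)\big),\qquad\forall x,y\in Sol(C,g),$$
*where $\eta>0$ is given and $\tilde H$ is totally convex on bounded sets. Then $x^*$ is unique, and Algorithm B converges strongly to it.*

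*Proof.* For $v\in Sol(C,g)$ we have $f(x^*,v)\ge0$, so $f(v,x^*)\le-\eta\tilde D(x^*,v)$. This gives uniqueness, condition (A2) and the hypothesis of Lemma 4.1(ii). Apply Theorem 3.4 with $m=2$ and $h=1$. □

**Remark 4.3.** Corollary 4.2 covers the problems of [18, Theorem 3.7]. Weakly continuous bifunctions that are convex in the second variable are admissible, and total convexity on bounded sets is used in [18] to pass from Bregman distances to norms. The Lipschitz-type condition and conditions $(f_2)$ and $(f_3)$ are not needed here.

Dropping weak continuity matters. If $f$ is weakly continuous and Bregman strongly monotone on $C$, then $x_k\rightharpoonup x$ in $C$ implies $\tilde D(x_k,x)\to0$. So the hypotheses of [18] force bounded closed subsets of $C$ to be norm compact.

Theorem 3.4 applies to hierarchies of variational inequalities with norm continuous operators, under (A2) and (A3). We record the case of lexicographic minimization.

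**Corollary 4.4.** *Let $\varphi_1,\dots,\varphi_m:X\to\mathbb R$ be continuously Fréchet differentiable. Put $S_0=C$ and $S_j=\operatorname{Argmin}_{S_{j-1}}\varphi_j$. Assume that $S_m\ne\emptyset$ and that $\varphi_j$ is convex on $S_{j-1}$ for every $j$. Assume also that, for $j\ge2$ and given $\eta_j>0$, $\theta_j\ge1$,*
$$\varphi_j(v)-\min_{S_{j-1}}\varphi_j\ge\eta_j\operatorname{dist}(v,S_j)^{\theta_j},\qquad\forall v\in S_{j-1}.$$
*Then Algorithm B, with $f_j(x,y)=\langle y-x,\nabla\varphi_j(x)\rangle$, converges strongly to the Bregman projection of $x_0$ onto $S_m$.*

*Proof.* By convexity, the sets $S_j$ are closed, convex and agree with (1.1). Moreover, $f_j(v,p)\le\varphi_j(p)-\varphi_j(v)$ for $v,p\in S_{j-1}$. This gives (A2) and, with $p$ a nearest point of $S_j$ to $v$, the hypothesis of Lemma 4.1(i). □

The scheme (1.2) cannot replace Algorithm B, even for two levels.

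**Example 4.5.** Let $C=X=\ell^2$, $H=\frac12\|\cdot\|^2$ and $x_0=0$. Fix positive sequences $\{\lambda_k\}$ and $\{\beta_k\}$ with $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Let $g$ and $f$ come from the monotone operators
$$(Gx)_i=\mu_ix_i,\qquad(Fx)_i=2^{-i}(x_i-i),$$
where $0<\mu_i\le2^{-i}$. Then $S_1=S_2=\{0\}$, so Theorem 3.4 applies with $\omega_2\equiv0$. In (1.2) we have $T_k=X$, and
$$x_{k+1,i}=(1-2^{-i}\beta_k)(1-\lambda_k\mu_i+\lambda_k^2\mu_i^2)\,x_{k,i}+2^{-i}\beta_k\,i .$$
With $\mu_i=0$ this recursion would converge to $i$. By continuity, we can choose $\mu_i>0$ so small that $x_{k,i}>i/2$ for some $k$. If this is done for every $i$, the sequence generated by (1.2) is unbounded.

## 5. Sharpness of the main theorem

Let $C=X$ be a separable infinite-dimensional Hilbert space. Fix $m$ and the free levels $1=j_1<\dots<j_h\le m$. Let $\mathcal P$ be the class of problems (1.1) with $S_m\ne\emptyset$ and $f_j(x,y)=\langle y-x,F_jx\rangle$, where each $F_j$ is continuous, affine and monotone on $X$, and $F_j=0$ at the regular levels. These problems satisfy (A1)–(A3), with $\omega_j\equiv0$ at the regular levels.

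A *procedure* is a deterministic rule that evaluates $(F_1,\dots,F_m)$ at finitely many successively chosen points and then returns a point of $X$. Its choices may depend on earlier answers in any way, and the number of evaluations may depend on the problem. A *tower of height $s$* is a family of procedures indexed by $(k_1,\dots,k_s)\in\mathbb N^s$. It *solves* $\mathcal P$ if, for every problem in $\mathcal P$, the successive weak limits $\lim_{k_s}\cdots\lim_{k_1}$ of its outputs exist and the last one lies in $S_m$. By Theorem 3.4, Algorithm B is a tower of height $h$ that solves $\mathcal P$.

**Theorem 5.1.** *If $h\ge2$, no tower of height $h-1$ solves $\mathcal P$.*

We use two standard facts about the Borel classes of the Cantor space [15, Theorems 22.4 and 24.3].

**(B1)** Some $\Sigma^0_h$ set is not $\Pi^0_h$.

**(B2)** If a real function is obtained from continuous functions by $s$ successive pointwise limits, then the preimage of every open set is $\Sigma^0_{s+1}$.

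*Proof.* **Part 1: a Borel set.** A *node* is a sequence $\tau$ of positive integers with length $1\le|\tau|\le h-1$. Nodes of length $h-1$ are *leaves*. The children of any other node $\tau$ are the nodes $\tau i$, $i\ge1$.

Let $\varepsilon$ belong to the Cantor space $\{0,1\}^{\mathbb N^{h-1}\times\mathbb N}$. Call a leaf $\sigma$ *alive* if $\varepsilon(\sigma,n)=0$ for all $n$. Call any other node *alive* if none of its children is alive. Let $E$ be the set of those $\varepsilon$ for which some node of length $1$ is alive.

We claim that $E$ is not $\Pi^0_h$. Let $B$ be any $\Sigma_h^0$ subset of the Cantor space. There are sets $B_\tau\in\Pi^0_{h-|\tau|}$ and clopen sets $B_{\sigma,n}$ such that
$$B=\bigcup_iB_{(i)},\qquad B_\tau=\bigcap_iB_{\tau i}^{\,c}\quad(|\tau|<h-1),\qquad B_\sigma=\bigcap_nB_{\sigma,n}\quad(|\sigma|=h-1).$$
Send a point $\xi$ to the array $\varepsilon$ with $\varepsilon(\sigma,n)=0$ exactly when $\xi\in B_{\sigma,n}$. This map is continuous, and $\tau$ is alive exactly when $\xi\in B_\tau$. So $B$ is a continuous preimage of $E$, and the claim follows from (B1).

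**Part 2: the problems.** Write $X$ as the orthogonal sum of lines $\mathbb Re_\tau$, one for each node that is not a leaf, and infinite-dimensional subspaces $Y_\sigma$, one for each leaf. Here $\|e_\tau\|=1$. Fix a unit vector $e_\sigma\in Y_\sigma$ for each leaf, and a bijection $\iota$ from the leaves onto $\mathbb N$.

Suppose that we are given $\varepsilon$ and, in each $Y_\sigma$, an orthonormal sequence $\{e_{\sigma,n}\}_{n\ge1}$ with $e_{\sigma,1}=e_\sigma$. Put $\xi_{\sigma,n}=\langle x,e_{\sigma,n}\rangle$. Let $x_\sigma^\perp$ be the component of $x$ in $Y_\sigma$ orthogonal to this sequence. Let $F_1$ be the bounded positive semidefinite self-adjoint operator with
$$\langle x,F_1x\rangle=\sum_\sigma\Big(\sum_{n\ge1}(2\xi_{\sigma,n+1}-\xi_{\sigma,n})^2+\sum_{n\ge1}\varepsilon(\sigma,n)\,\xi_{\sigma,n+\iota(\sigma)}^2+\|x_\sigma^\perp\|^2\Big). \tag{5.1}$$
For $2\le s\le h-1$, define the bounded skew operator
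$$F_{j_s}x=\sum_{|\tau|=h-s}\ \sum_{i\ge1}2^{-i}\big(\langle x,e_\tau\rangle e_{\tau i}-\langle x,e_{\tau i}\rangle e_\tau\big).$$
Finally, put
$$F_{j_h}x=(\langle x,c\rangle-1)c,\qquad c=\sum_{i\ge1}2^{-i}e_{(i)},$$
and $F_j=0$ at the other levels. All these operators are monotone. Only $F_1$ depends on $\varepsilon$ and on the orthonormal sequences.

Let $Z_\sigma=Y_\sigma$ for leaves, and $Z_\tau=\mathbb Re_\tau\oplus\bigoplus_iZ_{\tau i}$ for the other nodes. We show by induction on $s=1,\dots,h-1$ that
$$S_{j_s}=\bigoplus_{|\tau|<h-s}\mathbb Re_\tau\ \oplus\bigoplus_{|\tau|=h-s}M_\tau, \tag{5.2}$$
where $M_\tau$ is a closed subspace of $Z_\tau$, and $e_\tau\perp M_\tau$ exactly when $\tau$ is not alive.

For $s=1$ we have $S_1=\ker F_1$. By (5.1), $M_\sigma$ is spanned by $\sum_n2^{-n}e_{\sigma,n}$ if $\sigma$ is alive, and $M_\sigma=\{0\}$ otherwise.

Let $2\le s\le h-1$. The zero operators do not change the solution set, so $S_{j_s}$ consists of the points $x$ of the subspace $S_{j_{s-1}}$ with $F_{j_s}x\perp S_{j_{s-1}}$. This means that, for every $\tau$ of length $h-s$,
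$$\sum_i2^{-i}\langle x,e_{\tau i}\rangle=0,\qquad\langle x,e_\tau\rangle\,e_{\tau i}\perp M_{\tau i}\quad\forall i. \tag{5.3}$$
These conditions involve only the component of $x$ in $\mathbb Re_\tau\oplus\bigoplus_iM_{\tau i}$. They define a closed subspace $M_\tau$ of that space. If no child of $\tau$ is alive, (5.3) is automatic and $e_\tau\in M_\tau$. If some child is alive, (5.3) forces $\langle x,e_\tau\rangle=0$. This proves (5.2).

In particular, $L:=S_{j_{h-1}}=\bigoplus_iM_{(i)}$, and $c\perp L$ exactly when $\varepsilon\notin E$. The final solution set is
$$S_m=\{x\in L:(\langle x,c\rangle-1)c\perp L\}.$$
It equals $L$ if $\varepsilon\notin E$, and it is the nonempty set $\{x\in L:\langle x,c\rangle=1\}$ if $\varepsilon\in E$. So the problem belongs to $\mathcal P$ and, for any choice of the orthonormal sequences,
$$\langle x,c\rangle=\mathbf 1_E(\varepsilon),\qquad\forall x\in S_m. \tag{5.4}$$

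**Part 3: hiding $\varepsilon$.** Suppose that a tower of height $h-1$ solves $\mathcal P$. Enumerate its procedures and run them one after another. Insert an evaluation at $0$ before each procedure, so that there are infinitely many evaluation points $a_1,a_2,\dots$.

For a given $\varepsilon$, we build the orthonormal sequences during this run. Before the $k$-th evaluation, the vectors $e_{\sigma,1},\dots,e_{\sigma,2k-1}$ have been chosen for all $\sigma$. Once $a_k$ is known, choose $e_{\sigma,2k}$ so that the $Y_\sigma$-component of $a_k$ lies in the span of $e_{\sigma,1},\dots,e_{\sigma,2k}$. Then choose $e_{\sigma,2k+1}$. We make these choices by a fixed rule that depends only on $a_k$ and the earlier vectors.

The form (5.1) is tridiagonal. Hence $F_1a_k$ is determined by the vectors already chosen and by the finitely many entries $\varepsilon(\sigma,n)$ with $n+\iota(\sigma)\le2k$. We return this value together with the values of the other operators.

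The construction produces a problem in $\mathcal P$ that agrees with every answer given. So each procedure stops on it, and all procedures are eventually run. By induction on $k$, the run up to the $k$-th answer depends only on the entries with $n+\iota(\sigma)\le2k$. Therefore the output $x_{k_1,\dots,k_{h-1}}(\varepsilon)$ of each procedure is a locally constant function of $\varepsilon$.

The vector $c$ does not depend on $\varepsilon$. By (5.4),
$$\mathbf 1_E(\varepsilon)=\lim_{k_{h-1}\to\infty}\cdots\lim_{k_1\to\infty}\langle x_{k_1,\dots,k_{h-1}}(\varepsilon),c\rangle .$$
By (B2), the complement $\{\mathbf 1_E<1/2\}$ of $E$ is $\Sigma_h^0$. So $E$ is $\Pi^0_h$, which contradicts Part 1. □

**Remark 5.2.** In the problems constructed above, the last free level does have a modulus. If $c_L\neq0$ is the projection of $c$ onto $L$, then $\operatorname{dist}(v,S_m)=\Gamma_{j_h}(v)/\|c_L\|^2$ for $v\in L$. If $c_L=0$, then $S_m=L$. Thus, already for two levels, the mere existence of an error bound does not suffice for a convergent method on the whole class. The bound has to be supplied.

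**Remark 5.3.** Theorem 3.4 gives no rate, and an output of Algorithm B costs more than a step of (1.2). The first level is always counted as free, and we make no optimality claim for classes that carry extra information about it. In particular, the rates in [5, 6, 12] are not consequences of our results.

## References

[1] P.N. Anh and H.A. Le Thi, *New subgradient extragradient methods for solving monotone bilevel equilibrium problems*, Optimization, **68** (2019).

[2] A. Balhag, Z. Mazgouri and M. Théra, *Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems*, arXiv:2210.10714.

[3] A. Balhag, Z. Mazgouri, H. Riahi and M. Théra, *An inertial proximal splitting algorithm for hierarchical bilevel equilibria in Hilbert spaces*, arXiv:2502.20999.

[4] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna and M. Seidel, *Computing spectra – On the solvability complexity index hierarchy and towers of algorithms*, arXiv:1508.03280.

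[5] R.I. Boţ, E. Chenchene, E.R. Csetnek and D.A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[6] R.I. Boţ, E. Chenchene and D.A. Hulett, *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181.

[7] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim., **15** (2005), 555–572.

[8] O. Chadli, Z. Chbani and H. Riahi, *Equilibrium problems with generalized monotone bifunctions and applications to variational inequalities*, J. Optim. Theory Appl., **105** (2000), 299–323.

[9] M.J. Colbrook and A.C. Hansen, *The foundations of spectral computations via the solvability complexity index hierarchy*, J. Eur. Math. Soc., **25** (2023), 4639–4718.

[10] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

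[11] B.V. Dinh and D.S. Kim, *Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space*, J. Comput. Appl. Math., **302** (2016), 106–117.

[12] P. Dvurechensky, M. Marschner, S. Shtern and M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791.

[13] H. Iiduka, *Strong convergence for an iterative method for the triple-hierarchical constrained optimization problem*, Nonlinear Anal., **71** (2009), e1292–e1297.

[14] A.N. Iusem and B.F. Svaiter, *A variant of Korpelevich's method for variational inequalities with a new search strategy*, Optimization, **42** (1997), 309–321.

[15] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[16] U. Kohlenbach, G. López-Acedo and A. Nicolae, *Moduli of regularity and rates of convergence for Fejér monotone sequences*, Israel J. Math., **232** (2019), 261–297.

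[17] O.V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., **35** (1990), 454–466.

[18] R. Lotfikar, G. Zamani Eskandani and J.K. Kim, *The subgradient extragradient method for solving monotone bilevel equilibrium problems using Bregman distance*, Nonlinear Funct. Anal. Appl., **28**(2) (2023), 337–363.

[19] R. Merchav and S. Sabach, *A first-order method for nonconvex simple bi-level optimization*, arXiv:2611.39663.

[20] A. Moudafi, *Proximal methods for a class of bilevel monotone equilibrium problems*, J. Global Optim., **47** (2010), 287–292.

[21] A. Moudafi and P.-E. Maingé, *Towards viscosity approximations of hierarchical fixed-point problems*, Fixed Point Theory Appl., (2006), Article 95453.

[22] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, **8** (1992), 153–175.

[23] R.R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Springer, Berlin, 1993.

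[24] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

[25] H. Zhang, L. Chen, J. Xu and J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
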